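# The Frobenius Norm as a Bottleneck: A Sharp Threshold for the Generalization Error of Deep Sigmoidal Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study autoencoders on $[0,1]^d$ with latent dimension $l<d$ and a sigmoidal decoder whose weight matrices have Frobenius norm at most $M$. Lower bounds based on the decoder's Lipschitz constant vanish with depth once $M>4$. We show that the relevant quantity is $\kappa=M^2/16$, which acts as a second latent dimension.

For data of finite differential entropy and $\kappa<d$, the mean squared error at width $w$ is at least $c\,w^{-\kappa/(d-\kappa)}$ at every depth. For such data with compact support in the open cube, depth can drive the error to zero at some fixed width **if and only if $M>4\sqrt d$**. The same condition characterizes fixed-width universal approximation of maps with $d$ outputs. Below the threshold, even data on a generic smooth curve have a positive error floor. For finite entropy, unrestricted width and $M>4$, we determine the error exponent in depth within a factor of two. The lower bounds rest on a one-layer rate–distortion inequality.

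## 1 Introduction

### 1.1 Background: Autoencoders

Let $X\sim\mathcal D$ take values in $[0,1]^d$, and let $\sigma$ be the logistic function. A network of depth $L$ maps $H_0\in[0,1]^{n_0}$ to $H_L$ by
$$H_t=\sigma(W_tH_{t-1}+b_t)\in[0,1]^{n_t},\qquad t=1,\dots,L.$$
Its width is $\max_{0\le t\le L} n_t$. It is **$M$-bounded** if $\|W_t\|_F\le M$ for every $t$. Biases are unrestricted.

A decoder $g$ is such a network with $n_0=l$ and $n_L=d$. An encoder is any measurable $f:[0,1]^d\to[0,1]^l$. For $w\ge\max(l,d)$, define
$$\mathcal E(w,L)=\inf_{f,g}\mathbb E\|X-g(f(X))\|^2,$$
where $g$ is $M$-bounded, of depth $L$ and width at most $w$. Put $\mathcal E(w)=\inf_L\mathcal E(w,L)$ and $\mathcal E(\infty,L)=\inf_w\mathcal E(w,L)$. By Lusin's theorem and Cybenko's theorem [3], restricting $f$ to sigmoidal networks of arbitrary size would not change these values.

### 1.2 Compression, Approximation, and Generalization

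Venkatasubramanian, Moushegian, Aloui and Tarokh [1] sought a converse to Cybenko's theorem for autoencoders. By injecting noise into the latent layer, they bounded the error in terms of $d$, $l$, the differential entropy, and a Lipschitz bound $K$. They obtain $K$ from the Frobenius constraint above, as a power of $M/4$ whose exponent is proportional to the depth. In their practical regime, the bound is positive exactly when $l<d/2$.

Lee and Raginsky [2] had earlier bounded reconstruction error through the distortion–rate function and a covering of the latent set, also for Lipschitz decoders. No bound that sees the decoder only through $K$ can stay positive as $K\to\infty$, because Lipschitz curves can be arbitrarily dense in the cube.

The idea that squared Frobenius norm measures dimension is due to Jacot [4]. For homogeneous activations, he placed the infinite-depth cost per layer of representing a piecewise linear function between two notions of rank. Ongie and Parhi [5] extend the lower of these bounds to Lipschitz functions. These results concern the cost of representing a given function and do not give an error floor. Rauchwerger, Jegelka and Levie [6] prove non-universality under a different weight constraint, at fixed depth and large input dimension.

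Our layer-by-layer argument is an information-theoretic relative of the covering argument of Bartlett, Foster and Telgarsky [7], and of the Douady–Oesterlé bound on the dimension of attractors [8]. To our knowledge, the one-layer inequality and the threshold below are new.

### 1.3 Motivation

A bound used to prune an architecture search should identify the constraint that actually limits performance. We obtain four such statements.

- **A depth-free bound** (Theorem 1). For finite entropy and $M<4\sqrt d$, deep decoders have an explicit error floor that does not depend on $l$.
- **A sharp threshold** (Theorem 2). Fixed-width universality holds exactly when $M>4\sqrt d$. The case of equality is included.
- **Rates** (Theorem 3). For finite entropy, $l<d$ and $4<M<4\sqrt d$, the floor is polynomial in the width.
- **Manifolds** (Theorem 4). For generic smooth data manifolds and $l<d$, the threshold is set by the ambient dimension.

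## 2 Background: Information Theory and Form of the Bound

Logarithms are natural, and $\operatorname{Var}(Y)=\mathbb E\|Y-\mathbb EY\|^2$. Write $h_{\mathcal D}\le0$ for the differential entropy of $\mathcal D$, and set
$$\kappa=\frac{M^2}{16},\qquad P=\frac{d}{2\pi e}\,e^{2h_{\mathcal D}/d}.$$

**Assumption 1.** $h_{\mathcal D}>-\infty$.

The rate–distortion function of a random vector $Y\in\mathbb R^n$ is
$$R_Y(D)=\inf\{I(Y;U):\ \mathbb E\|Y-U\|^2\le D\}.$$
Applying a 1-Lipschitz map to $Y$ cannot increase $R_Y$. An isotropic Gaussian test channel gives the standard estimate [9]
$$R_Y(D)\le\tfrac n2\log_+\big(\operatorname{Var}(Y)/D\big).\tag{1}$$
A layer with $n$ neurons has variance at most $n/4$.

The next lemma is the usual Shannon lower bound, combined with the triangle inequality.

**Lemma 1.** Under Assumption 1, for $\hat X=g(f(X))$ and every $D>0$,
$$\big(\mathbb E\|X-\hat X\|^2\big)^{1/2}\ge\sqrt P\,e^{-R_{\hat X}(D)/d}-\sqrt D.\tag{2}$$

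*Proof.* Let $\mathbb E\|\hat X-U\|^2\le D$, with $U$ conditionally independent of $X$ given $\hat X$. Then
$$h_{\mathcal D}-I(\hat X;U)\le h(X\mid U)\le\tfrac d2\log\big(2\pi e\,\mathbb E\|X-U\|^2/d\big).$$
Apply the triangle inequality and optimize over $U$. ∎

For $0<\theta<1$ and $V>0$, define
$$B(\theta,V)=(1-\theta)^2P\Big(\frac{\theta^2P}{V}\Big)^{\frac{\theta}{1-\theta}},\qquad D_*(\theta,V)=V\Big(\frac{\theta^2P}{V}\Big)^{\frac1{1-\theta}}.$$
Substitution gives
$$\sqrt P\,(D_*/V)^{\theta/2}-\sqrt{D_*}=\sqrt{B(\theta,V)}.\tag{3}$$

## 3 Lower Bound from Layerwise Noise

We inject noise at every layer and adapt it to the error left by the previous layer. Define
$$\Gamma(x)=\max_{k\in\{0,1,2,\dots\}}\frac k2\log\frac xk\ \le\ \frac{x}{2e},$$
where the term $k=0$ is zero.

**Lemma 2 (one layer).** For every square-integrable $Y$, matrix $A$, vector $b$, and $D,D'>0$,
$$R_{AY+b}(D')\le R_Y(D)+\Gamma\big(\|A\|_F^2\,D/D'\big).$$

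*Proof.* Let $\mathbb E\|Y-U\|^2\le D$ and $\Sigma=\mathbb E[(Y-U)(Y-U)^\top]$. Let $A\Sigma A^\top$ have eigenvalues $a_1^2\ge a_2^2\ge\cdots$, with $a_j\ge 0$, and orthonormal eigenvectors $v_j$. The $a_j$ are the singular values of $A\Sigma^{1/2}$, so Cauchy–Schwarz for Schatten norms gives
$$\sum_ja_j\le\|A\|_F\sqrt{\operatorname{tr}\Sigma}\le\|A\|_F\sqrt D.\tag{4}$$

*The channel.* If $\sum a_j^2\le D'$, take $U'=AU+b$, which needs no additional rate. Otherwise use reverse water-filling: choose $\tau\in(0,a_1)$ with $\sum_j\min(a_j,\tau)^2=D'$. For each $a_j>\tau$, put $\gamma_j=1-\tau^2/a_j^2$ and
$$V_j=\gamma_j\langle v_j,A(Y-U)\rangle+N_j,\qquad N_j\sim\mathcal N(0,\gamma_j\tau^2),$$
with independent noises. Set $U'=AU+b+\sum_jV_jv_j$.

The mean squared error along $v_j$ is $\min(a_j,\tau)^2$, so the total distortion is $D'$. Since Gaussians maximize entropy,
$$I(Y;V\mid U)\le\sum_{a_j>\tau}\tfrac12\log\frac{\mathbb EV_j^2}{\gamma_j\tau^2}=\sum_j\log_+\frac{a_j}{\tau}=:\rho.$$
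Hence $I(AY+b;U')\le I(Y;U)+\rho$.

*The rate.* Put $x_j=a_j/\tau$ and $c=\|A\|_F\sqrt{D/D'}$. Write
$$\sum_j\min(x_j,1)^2=D'/\tau^2=k+s,\qquad k\in\mathbb N,\quad 0\le s<1.$$
At most $k$ of the $x_j$ exceed 1, and $k\ge1$. By (4), $\sum x_j\le c\sqrt{k+s}$.

The concave function $\sum\sqrt{z_j}$ on $\{z_j\in[0,1],\ \sum z_j=k+s\}$ is minimized at a vertex. Therefore $\sum\min(x_j,1)\ge k+\sqrt s$. By the AM–GM inequality,
$$\rho\le k\log\frac{k+\sum_j(x_j-1)_+}{k}\le k\log\frac{G(s)}k,\qquad G(s)=c\sqrt{k+s}-\sqrt s.$$
The derivative $G'$ has the sign of $(c^2-1)s-k$, so $G(s)\le\max\{G(0),G(1)\}$.

The value $G(0)$ gives $\frac k2\log(c^2/k)$. If $G(1)$ is larger, apply AM–GM to $k$ copies of $G(1)/k$ and one copy of 1. This gives $\rho\le\frac{k+1}2\log\frac{c^2}{k+1}$. In either case $\rho\le\Gamma(c^2)$. ∎

The function $\psi(z)=\sigma(4z)$ is 1-Lipschitz, and $H_t=\psi(A_tH_{t-1}+b_t/4)$ with $A_t=W_t/4$ and $\|A_t\|_F^2\le\kappa$. Lemma 2 therefore gives, for every real $v$,
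$$R_{H_t}(D)\le R_{H_{t-1}}(e^vD)+\Gamma(\kappa e^v).\tag{5}$$
Taking $v=1$ and iterating,
$$R_{H_L}(D)\le R_{H_{L-T}}(e^TD)+\kappa T/2\qquad(0\le T\le L).\tag{6}$$
Thus reducing the distortion by a factor $e$ costs at most $\kappa/2$ nats, as it would for a $\kappa$-dimensional Gaussian.

**Theorem 1 (lower bound).** Suppose Assumption 1 holds.

**(a)** If $l<d$, then
$$\mathcal E(\infty,L)\ge e^{-\beta L}B(l/d,\,l/4),\qquad \beta=\max_{k\in\{0,\dots,l\}}\frac{k\log(\kappa/k)}{d-k}.$$

**(b)** If $\theta=\kappa/d<1$, then for every latent dimension $l\le w$, including $l\ge d$,
$$\mathcal E(w,L)\ge B(\theta,\,ew/4)\quad\text{whenever}\quad L\ge\lfloor L_0\rfloor,\qquad L_0=\frac1{1-\theta}\log\frac{ew}{4\theta^2P}.$$

**(c)** If $l<d$ and $\kappa<d$, then $\mathcal E(w)\ge c\,w^{-\kappa/(d-\kappa)}$, where $c>0$ depends only on $d,l,M,h_{\mathcal D}$.

*Proof.* (a) The sequence $\eta_k=k\log(\kappa/k)$ is concave, and $\eta_k+k\beta\le d\beta$ for $k\le l$. Choose $v=\min(\beta,\eta_l-\eta_{l+1})$. We claim that
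$$l(\beta-v)+\max_{k\ge0}(\eta_k+kv)\le d\beta.$$
If $v=\beta$, concavity places the maximum at some $k\le l$. Otherwise it places the maximum at $k=l$, and the left side equals $\eta_l+l\beta$. This proves the claim.

Let $D_*=D_*(l/d,l/4)$, which is at most $l/4$ because $P\le d/(2\pi e)$. Iterating (5) and applying (1) to $H_0$ gives
$$2R_{H_L}(D_*e^{-\beta L})\le l\log\frac{l}{4D_*}+d\beta L.$$
Now apply (2) and (3).

(b) Let $V=ew/4$ and $D_*=D_*(\theta,V)$, so that $L_0=\log(V/D_*)>0$. For $T=\lfloor L_0\rfloor$ we have $e^TD_*\ge w/4$, so the first term on the right of (6) vanishes. Hence $R_{H_L}(D_*)\le\frac\kappa2\log(V/D_*)$. Apply (2) and (3).

(c) Since $\eta_k+k\theta\le\kappa e^{\theta-1}\le d\theta$, we have
$$\beta\le\theta.\tag{7}$$
Use (a) for $L<L_0$ and (b) for $L\ge L_0$. Both give a positive constant times $e^{-\theta L_0}$, which is proportional to $w^{-\kappa/(d-\kappa)}$. ∎

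Part (a) is positive for every $l<d$. Only indices $k<\kappa$ can make $\beta$ positive, so increasing $l$ beyond $\kappa$ does not change this exponent.

## 4 Properties of the Lower Bound

### 4.1 The Critical Norm

At $\kappa=d$, inequality (6) gives no floor. We recover one from the fact that $\psi'(z)<1$ for $z\ne0$.

**Lemma 3 (strict loss).** Fix $w$ and $v>0$. There is $c>0$ with the following property. Suppose $Y$ takes values in a unit cube, $Y'=\psi(AY+b)$, both vectors have dimension at most $w$, $\|A\|_F^2\le d$, and $\operatorname{Var}(Y')\ge v$. Then for all $D>0$,
$$R_{Y'}(D)\le R_Y(eD)+d/2-c.$$

*Proof.* Let $Z=AY+b$ and choose $i$ with $\operatorname{Var}(Y_i')\ge v/w$. Since $\operatorname{Var}(Y_i')\le\|A_i\|^2w/4$, the row $A_i$ satisfies $\|A_i\|^2\ge4v/w^2$. Put $z_0^2=v/(2w)$. From
$$\operatorname{Var}(Y_i')\le z_0^2+\tfrac14\,\mathbb P(|Z_i|\ge z_0)$$
we get $\mathbb P(|Z_i|\ge z_0)\ge2v/w$.

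There is $c_1>0$ such that $|\psi(z+u)-\psi(z)|^2\le(1-c_1)u^2$ whenever $|z|\ge z_0$. Indeed, on that set the difference quotient is continuous, is less than 1, and tends to zero at infinity.

Take $U$ with $\mathbb E\|Y-U\|^2\le eD$, and run the channel of Lemma 2 with $D'=xD$, where $x\in[1,2]$. Let $DS$ be the covariance of the injected noise $\sum N_jv_j$. This noise is independent of $(Y,U)$, so $\mathbb E[(U_i'-Z_i)^2\mid Y,U]\ge DS_{ii}$. Consequently,
$$\mathbb E\|\psi(U')-Y'\|^2\le D(x-c_2S_{ii}),\qquad c_2=2c_1v/w.$$

Rescale so that $D=1$. The rate $\rho$ and the matrix $S$ are continuous functions of $(A,\Sigma,x)$. The pair $(A,\Sigma)$ lies in the compact set
$$\|A\|_F^2\le d,\qquad \|A_i\|^2\ge4v/w^2,\qquad \Sigma\succeq0,\qquad \operatorname{tr}\Sigma\le e.$$
There are finitely many choices of dimensions and of $i$. It therefore suffices to find, at each point of this set, an $x$ for which $\rho<d/2$ and $x-c_2S_{ii}\le1$ hold on a neighborhood.

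If $\rho<d/2$ at $x=1$, choose $x=1$. Otherwise, use
$$\log_+y\le y/\sqrt e-\tfrac12\min(y,1)^2\qquad(y\ge0),$$
in which equality holds only for $y=0$ and $y=\sqrt e$. At $x=1$, this and (4) give
$$\frac d2\le\rho\le\frac{\sum a_j}{\sqrt e\,\tau}-\frac1{2\tau^2}\le\frac{(\sum a_j)^2}{2e}\le\frac d2.$$
So every nonzero $a_j$ equals $\sqrt e\,\tau$, and $\sum a_j=\sqrt{ed}$. In particular, $S$ is a positive multiple of the orthogonal projection $\Pi$ onto the range of $A\Sigma A^\top$.

Replacing $A$ by $\Pi A$ does not change the $a_j$, so (4) forces $\|\Pi A\|_F^2\ge d$. Hence $\Pi A=A$. Since $A_i\ne0$, it follows that $S_{ii}>0$. For $x$ slightly larger than 1, we then have both $\rho<d/2$ and $x-c_2S_{ii}<1$. These strict inequalities persist on a neighborhood. ∎

### 4.2 Above the Critical Norm

For the constructions we use coordinates $u=2H-1$. A layer becomes $u\mapsto\tanh(Au+b)$ with $\|A\|_F^2\le\kappa$, and distances change by a factor of two. Let $Q=[-1,1]^n$.

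We first compute a very faint copy of the target and then amplify it. The first step adapts the register construction of Kidger and Lyons [10].

**Lemma 4 (small weights).** For every $M>0$, each continuous $F:Q\to\mathbb R^k$ is a uniform limit of maps $\Lambda\circ G$. Here $G$ is an $M$-bounded network of width at most $n+k+5$, and $\Lambda$ is an unrestricted affine map.

*Proof.* Let $\mathcal C$ be the set of such uniform limits, with any number of outputs. It contains the identity and is closed under composition with affine maps.

Suppose $F=\Lambda\circ G$ has at most $n+k+1$ coordinates, and let $\ell_1,\ell_2$ be affine functions. Append to $G$ a layer with the neurons $\tanh(\lambda F_i)$ and the four neurons $\tanh(1\pm\lambda(\ell_1\pm\ell_2)(F))$. Its weights are $O(\lambda)$, so it is $M$-bounded for small $\lambda$. As $\lambda\to0$, uniformly on bounded sets,
$$\frac{\tanh\lambda z}{\lambda}\to z,\qquad\frac{\tanh(1+\lambda z)+\tanh(1-\lambda z)-2\tanh1}{\lambda^2\tanh''(1)}\to z^2.$$
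By polarization, $(F,\ell_1(F)\ell_2(F))\in\mathcal C$. By continuity, the same holds for every $F\in\mathcal C$ with at most $n+k+1$ coordinates.

Keeping the $n$ inputs, $k$ running sums and one current monomial, we obtain every polynomial map. Weierstrass's theorem finishes the proof. ∎

Say that a layer **holds $u\in\mathbb R^k$ $r$-fold** if it consists of $r$ copies of each coordinate of $u$. By averaging the copies, the next layer can use the preactivation
$$Ju+b\qquad\text{for any matrix }J\text{ with }\|J\|_F^2\le\kappa r.\tag{8}$$

Fix an integer $1\le k<\kappa$. Put $a=\sqrt{\kappa/k}>1$ and $\phi(u)=\tanh(au)$, and let $\xi$ be the positive fixed point of $\phi$. By (8), a layer holding $u$ $r$-fold can be followed by one holding $\phi(u)$ $r$-fold.

**Lemma 5 (amplification).** Let $F:Q\to[-\xi/2,\xi/2]^k$ be continuous and let $r\ge1$. There are $M$-bounded networks of width at most $\max(n+k+5,kr)$ whose last layers hold, $r$-fold, arbitrarily good uniform approximations of $F$.

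*Proof.* We use the classical Poincaré–Koenigs linearization. Let $\Psi_T(z)=\phi^{\circ T}(a^{-T}z)$. The iterate $\phi^{\circ T}$ is increasing and $a^T$-Lipschitz, so for $z\ge0$,
$$0\le\Psi_T(z)-\Psi_{T+1}(z)\le a^{-2T}z^3/3.$$
Thus $\Psi_T$ converges locally uniformly to an odd continuous function $\Psi$, which is concave and nondecreasing on $[0,\infty)$. It satisfies $\Psi(z)=z+O(z^3)$ and $\Psi(az)=\phi(\Psi(z))$.

For small $z>0$, the values $\Psi(a^jz)$ therefore increase strictly to $\xi$. A concave nondecreasing function that does not attain its supremum is strictly increasing. Hence $\Psi:\mathbb R\to(-\xi,\xi)$ is a homeomorphism.

By Lemma 4, choose $\tilde F=\Lambda\circ G$ close to $\Psi^{-1}\circ F$. Append to $G$ a layer holding $\phi(a^{-T}\tilde F)$ $r$-fold. This layer is $M$-bounded for large $T$. After $T-1$ further applications of $\phi$, the network holds $\Psi_T(\tilde F)$, which is as close to $F$ as we wish. ∎

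**Theorem 2 (sharp threshold).**

**(a)** Let $l<d$, and let $\mathcal D$ satisfy Assumption 1 and have compact support in $(0,1)^d$. Then
$$\mathcal E(w)=0\ \text{ for some finite }w\quad\Longleftrightarrow\quad M>4\sqrt d.$$
The implication from left to right does not need the support condition.

**(b)** For any $n,d\ge1$, the following property holds if and only if $M>4\sqrt d$. For every $\delta\in(0,\frac12)$ there is a width $w$ such that every continuous $F:[0,1]^n\to[\delta,1-\delta]^d$ is a uniform limit of $M$-bounded networks of width at most $w$.

*Proof.* *Sufficiency.* Take $k=d<\kappa$. In the new coordinates, write $F=\tanh(sF_0)$, where $s=2\operatorname{artanh}(1-2\delta)/\xi$ and $F_0$ takes values in $[-\xi/2,\xi/2]^d$. Apply Lemma 5 to $F_0$ with $r=\lceil s^2\rceil$. By (8), we may append the output layer $\tanh(su)$. This proves sufficiency in (b).

For (a), let $F$ be a Peano curve in the first latent coordinate that fills a cube $[\delta,1-\delta]^d$ containing the support. Use a measurable nearest-point encoder.

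*Necessity in (a).* Suppose $\kappa\le d$ and fix $w$. Take $v=P/4$ in Lemma 3, and choose $T$ with $\sqrt P\,e^{cT/d}\ge\sqrt w$. Decoders of depth less than $T$ have error bounded away from zero by Theorem 1(a). For $L\ge T$ there are two cases.

- Suppose $\operatorname{Var}(H_{L-j})<v$ for some $0\le j<T$. Then (6) gives $R_{H_L}(ve^{-j})\le jd/2$. By (2), the root mean squared error is at least $\frac12\sqrt P\,e^{-T/2}$.
- Otherwise, Lemma 3 applies to each of the last $T$ layers and gives $R_{H_L}(we^{-T}/4)\le T(d/2-c)$. By (2), the root mean squared error is at least $\frac12\sqrt w\,e^{-T/2}$.

None of these bounds depends on the decoder, so $\mathcal E(w)>0$.

*Necessity in (b).* Let $M\le4\sqrt d$. If $d=1$, every network is 1-Lipschitz, so the property fails. If $d\ge2$, let $F$ be a Peano curve in the first input that fills $[\frac14,\frac34]^d$, and freeze the other inputs. Approximating $F$ at fixed width would contradict (a) for the uniform law on that cube, with $l=1$. ∎

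### 4.3 Rates in Width and Depth

**Theorem 3 (upper bounds).** Fix $d,l,M$ and an integer $1\le k<\min(\kappa,d)$. For every distribution on $[0,1]^d$:

**(a)** $\mathcal E(w)\le w^{-\frac{k}{2(d-k)}+o(1)}$ as $w\to\infty$.

**(b)** If $k\le l$, then $\mathcal E(\infty,L)\le\exp\!\big(-(\tfrac12-o(1))\,L\,\frac{k\log(\kappa/k)}{d-k}\big)$ as $L\to\infty$.

*Proof.* We first build two layers that map $[-\xi/2,\xi/2]^k$ onto a fine net of $[-1,1]^d$. Let $q\ge2$ be an integer, $N=2q^{d-k}$, and $s=k\log q$.

For each $i\le k$, take a polygonal path with $N$ vertices that traverses all the segments
$$[-s,s]\,e_i+2sq^{-i}(0,j),\qquad j\in\{0,\dots,q-1\}^{d-k}.$$
By base-$q$ expansion, the Minkowski sum of the $k$ paths, shifted by $-s(0,\mathbf 1)$, is $O(sq^{-k})$-dense in $[-s,s]^d$. Its image under $\tanh$ is therefore $O(sq^{-k})$-dense in $[-1,1]^d$.

To trace a path with vertices $p_1,\dots,p_N$, divide $[-\xi/2,\xi/2]$ into $N-1$ intervals of length $\Delta$, with midpoints $c_j$. Put $\lambda=d\log q/\Delta$ and
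$$\gamma(u)=p_1+\sum_{j<N}(p_{j+1}-p_j)\frac{1+\tanh(\lambda(u-c_j))}2.$$
Outside its own interval, each step is within $q^{-d}$ of 0 or 1. By the intermediate value theorem, $\gamma$ passes within $O(Nsq^{-d})=O(sq^{-k})$ of every point of the path. The output $\tanh(\sum_i\gamma_i(u_i)-s(0,\mathbf 1))$ thus gives squared error $O(q^{-2k}\log^2q)$ with a nearest-point encoder.

Now apply (8) twice. The output layer is $M$-bounded if the step neurons are held $r'$-fold for a suitable $r'=O(Ns^2)$. The step layer is $M$-bounded if $u$ is held $r$-fold for a suitable
$$r=O(Nr'\lambda^2)=O\big(q^{4(d-k)}\log^4q\big).$$

For (a), use Lemma 5 to approximate a Peano curve filling $[-\xi/2,\xi/2]^k$, and append these two layers. The width is $O(r)$, which gives the stated rate.

For (b), let $y$ consist of the first $k$ latent coordinates. The first layer can hold $\phi(y/\sqrt r)$ $r$-fold. Layer $L-2$ can then hold $\Psi_{L-2}(a^{L-2}y/\sqrt r)$. Since $\Psi_T\ge\Psi$ on $[0,\infty)$, these values cover $[-\xi/2,\xi/2]^k$ whenever $a^{L-2}/\sqrt r\ge\Psi^{-1}(\xi/2)$. We may therefore take $q^{4(d-k)}=a^{(2-o(1))L}$, which proves (b). ∎

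Under Assumption 1, with $l<d$ and $M>4$, Theorems 1 and 3 give
$$e^{-\beta L-O(1)}\le\mathcal E(\infty,L)\le e^{-\beta L/2+o(L)}.$$
If also $M<4\sqrt d$, then $\mathcal E(w)$ lies between two negative powers of $w$.

**Proposition 1 (optimality given slope and range).** Replace $\tanh$ by the triangle wave that equals $z$ on $[-1,1]$ and changes sign under $z\mapsto z+2$. Under Assumption 1, with $l<d$ and $M>4$, we then have $\mathcal E(\infty,L)=\Theta(e^{-\beta L})$.

*Proof.* The proof of Theorem 1(a) uses only that the normalized activation is 1-Lipschitz, so the lower bound remains valid.

Let $k$ attain $\beta$. We use Perron's badly approximable linear forms and the inhomogeneous transference theorem [11, Chapters I and V]. They give a matrix $F\in\mathbb R^{(d-k)\times k}$ such that the points $Fj$, for $j\in\mathbb Z^k$ with $\|j\|_\infty\le N$, are $O(N^{-k/(d-k)})$-dense modulo 1.

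With $r=\lceil a^{2(L-1)}\rceil$, layer $L-1$ can hold $a^{L-1}y/\sqrt r$ exactly, $r$-fold. By (8), the output can be the triangle wave of $(x,Fx)$, where $x=ca^{L-1}y$ for a constant $c>0$. Given a target $(z,z')\in[-1,1]^k\times[-1,1]^{d-k}$, choose $x=z+4j$. The first $k$ outputs are exact, and a suitable $j$ brings the rest within $O(a^{-Lk/(d-k)})$ of $z'$. The squared error is $O(e^{-\beta L})$. ∎

Hence no argument that uses only the slope and range of the activation can improve $\beta$.

## 5 Manifold Generalizations

By Theorem 2(b), a compact patch of a coordinate $m$-plane in $(0,1)^d$ can be reconstructed once $M>4\sqrt m$, since biases supply the other outputs. This saving is exceptional.

**Theorem 4 (generic manifolds).** Let $l<d$ and $m\ge1$, and let $S$ be uniform on $[0,1]^m$. For every $\gamma$ in a residual subset of $C^\infty([0,1]^m,(0,1)^d)$, the law of $\gamma(S)$ satisfies $\mathcal E(w)>0$ for all $w$ and all $M<4\sqrt d$.

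For $M>4\sqrt d$, Theorem 2(b) gives $\mathcal E(w)=0$ for every such map $\gamma$ and some $w$. So even a generic curve has threshold $4\sqrt d$.

*Proof.* By monotonicity, it suffices to treat countably many pairs $(M,w)$. Fix one, and let $\theta=\kappa/d<1$. The quantity $\sqrt{\mathcal E(w)}$ is 1-Lipschitz in $\gamma$ for the uniform norm, so its zero set is closed. We show that this set has empty interior.

*Images have small neighborhoods.* For small $\varepsilon$, put $T=\lceil\log(1/\varepsilon)\rceil$. Let $\mathcal G$ consist of the $M$-bounded networks of width at most $w$ with $d$ outputs that have either depth $T$, or depth less than $T$ and $l$ inputs. Every decoder's image lies in the image of a member of $\mathcal G$.

For $G\in\mathcal G$, let $\Omega_G\subset[0,1]^d$ be the $2\varepsilon$-neighborhood of its image. The uniform law on $\Omega_G$ has $P=\frac d{2\pi e}|\Omega_G|^{2/d}$, and $G$ reconstructs it with error at most $4\varepsilon^2$.

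- At depth $T$, (2) and (6) with $D=we^{-T}/4$ give $P=O(\varepsilon^{1-\theta})$.
- At smaller depth, Theorem 1(a) and (7) give $P=O(\varepsilon^{1-l/d})$.

Thus $|\Omega_G|\le\varepsilon^c$ for a constant $c>0$ and all small $\varepsilon$.

*Few images are needed.* Clip each bias to magnitude $M\sqrt w+\log(1/\eta)$, then round all parameters toward zero to multiples of $\eta$. Each layer changes by $O(\eta)$, so the network changes by $O(\eta T(1+M)^T)$. This is at most $\varepsilon$ when $\eta=\varepsilon^C$ for a large constant $C$. Hence $\mathcal G$ has a uniform $\varepsilon$-net $\mathcal G'\subset\mathcal G$ with $\log|\mathcal G'|=O(\log^2(1/\varepsilon))$.

*A small perturbation escapes.* Fix $\gamma$ and an integer $j\ge0$. Choose $N$ points $s_i\in[0,1]^m$ at mutual distance at least $1/N$. Let $\chi$ be a smooth bump supported in the ball of radius $1/3$, with $\chi(0)=1$. For independent $\zeta_i$ uniform on $[0,1]^d$, set
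$$\tilde\gamma(s)=\gamma(s)+N^{-j-1}\sum_i\zeta_i\,\chi(N(s-s_i)).$$
Then $\|\tilde\gamma-\gamma\|_{C^j}=O(1/N)$. The points $\tilde\gamma(s_i)$ are independent, with densities at most $N^{(j+1)d}$.

Choose $\varepsilon$ with $\varepsilon^cN^{(j+1)d}=1/2$. The probability that some $\Omega_G$ with $G\in\mathcal G'$ contains all $N$ points is at most $2^{-N}e^{O(\log^2N)}$, which is less than 1 for large $N$.

So there is a $\tilde\gamma$ for which every decoder's image is farther than $\varepsilon$ from some $\tilde\gamma(s_i)$. Since $\tilde\gamma$ is Lipschitz, every decoder has error at least $\varepsilon/2$ on a fixed positive fraction of the data. Hence $\mathcal E(w)>0$ for $\tilde\gamma$. As $j$ was arbitrary, the zero set is nowhere dense. ∎

## 6 Numerical Illustrations: Neural Architecture Search

Both examples use uniform data, so $h_{\mathcal D}=0$.

**A deep decoder.** Take $d=784$, $M=16$ and $w=4096$. Theorem 1(b) gives error at least $34.3$ for every depth $L\ge12$ and every latent dimension $l\le4096$. A constant decoder has error about $65.3$. The bound of [1] is zero here for $l\ge392$, and tends to zero with depth for every $l$.

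**The setting of [1].** Take $d=100$, $L=2$, $M=2.25$ and $l\le48$. Two applications of (5) with $\kappa e^v=11$ give $R_{H_2}(12\kappa^2/121)\le11/e$. By (2), the error is at least $4.94$. At $l=48$, the bound tabulated in [1] is $0.002$. The trained error listed beside it, $4.29$, is below our bound, so that network cannot have satisfied the Frobenius constraint as defined here.

## 7 Conclusion

- **Theory.** A Frobenius bound $M$ limits the rate–distortion growth of a deep decoder to that of a source of dimension $M^2/16$.
- **Regime.** For $l<d$ and finite-entropy data compactly supported in the open cube, depth can remove all error at some fixed width exactly when $M>4\sqrt d$.
- **Practice.** Below that value, one evaluation of Theorem 1(b) can exclude all sufficiently large depths and all latent dimensions at a given width.

We have not determined the exact width and depth exponents for the logistic activation, nor the case $M=4\sqrt d$ of Theorem 4. The lower bounds remain valid if biases are counted in the norm, but the constructions use unrestricted biases.
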